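# One Weight Can Repair the Spectral Gaps of the Noise: Minimax Density Estimation in a Weighted GARCH-Type Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model $Z=UY$, the positive noise $U$ has a known law and $Y$ has the weighted density $wf_X/\theta$. The target $f_X$ lies in a ball of $B^s_{p,r}(\mathbb R)$, $p\ge2$, and is supported in $[a,1]$, $a>0$. We ask how far a single fixed weight, bounded above and below, can improve the mean integrated squared error. We construct bounded noise densities for which the minimax risk is at least a negative power of $\log n$ without a weight, but has exact order $n^{-2s/(2s+3)}$ with a Hölder weight arbitrarily close to $1$. For these noises we find the exact best rate for each Hölder exponent $\sigma<s$ of the weight. For every noise with values in $[a,1]$ we prove a lower bound valid for all weights. If also $s>1/2$ and the Mellin coefficients of the noise are $O(k^{-\nu})$ for some $\nu>0$, then some weight gives a polynomial rate if and only if their decreasing rearrangement is bounded below by a power.

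**Keywords:** Density Estimation; GARCH-Type Model; Weighted Distribution; Minimax Lower Bound; Spectral Gaps; Strong Mixing

## 1. Introduction

Let $Z_1,\dots,Z_n$ come from a strictly stationary, strongly mixing process with

$$Z_i=U_iY_i. \tag{1}$$

For each $i$ the two factors are independent, $U_i>0$ has a known law, and $Y_i$ has density

$$f_Y=\frac{wf_X}{\theta},\qquad \theta=\int wf_X. \tag{2}$$

The weight $w$ is known and the density $f_X$ is to be estimated.

Abbaszadeh and Emadi [1], following [2], bound the mean integrated squared error (MISE) of a wavelet estimator by $Cn^{-2s/(2s+3+q)}$ for each $q\in(0,1)$. Their model allows a general noise density, although their inversion formula is that of uniform noise. They attribute the loss against direct observation to the noise and to the weight. For direct observation, a regular weight affects the minimax constant but not the rate [3].

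Optimal deconvolution rates are known when the Fourier or Mellin transform of the noise decays regularly [4-6]. Zeros with a periodic structure are treated in [7-9]. Under very weak conditions on the noise, compact support of the target gives logarithmic rates [10]. We know of no earlier result in which one bounded weight changes the order of the minimax deconvolution risk.

Here we show that it can, and we determine limits to the gain. The results concern targets that are supported in $[a,1]$ and smooth across the endpoints. The lower bounds assume that $U$ also takes values in $[a,1]$.

- No weight does better than sorting the Mellin coefficients of the noise into decreasing order (Theorem 3.1).
- For $s>1/2$, a random continuous weight nearly attains this bound in two broad cases. Among noises whose coefficients are $O(k^{-\nu})$, this identifies those for which some weight gives a polynomial rate (Theorem 3.2 and Corollary 3.1).
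- When the exceptionally small coefficients are sparse, a lacunary weight of Hölder exponent $\sigma<s$ gives an explicit rate. For a family of bounded noise densities, no weight of that exponent does better, and smooth weights give at best logarithmic rates (Theorems 3.3 and 3.4).

The mechanism is that multiplication by $w$ copies frequencies erased by the noise to frequencies that it transmits. This idea comes from structured illumination microscopy [11] and, with random modulation, from compressed sensing [12,13]. The least squares argument for Theorem 3.2 follows the pattern of Krieg and Ullrich [14].

Section 2 sets out the assumptions and Section 3 states the results. Section 4 draws a consequence for the evidence measure used in [1]. All proofs are in Section 5.

## 2. Assumptions and Besov Balls

### 2.1. Assumptions

- Fix $0<a<1$, $s>0$, $2\le p\le\infty$ and $1\le r\le\infty$. The class $\mathcal F$ consists of the densities that vanish outside $[a,1]$ and have $B^s_{p,r}(\mathbb R)$ norm at most $H$. The radius $H$ is fixed and large enough in terms of $a,s,p,r$.
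- A *weight* is a measurable function on $[a,1]$ lying between two positive constants. It is common to all observations and does not depend on $n$.
- The sum of the strong mixing coefficients of $(Z_i)$ is at most a fixed constant. This includes the exponential mixing of [1].
- Condition **(S)**, imposed only where stated, is that $a\le U_1\le1$ almost surely.

For a given noise law, the minimax risk is

$$R_n(w)=\inf_{\hat f}\ \sup\ \mathbb E\int_a^1(\hat f-f_X)^2,$$

where the supremum runs over $f_X\in\mathcal F$ and all processes as above. Our lower bounds already hold for independent observations.

Positive constants $c,C$ may depend on all fixed parameters, including the noise law and the weight. They do not depend on $f_X$, on $n$, or on the cut-offs $N,T$ below. Rates are asserted for all large $n$.

### 2.2. Mellin Coefficients and Besov Balls

Put $\kappa=\pi/\log(1/a)$. The map $v(y)=-\kappa\log y$ sends $[a,1]$ onto $[0,\pi]$. Let $F$ be the density of $v(X)$, and put

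$$G=F/\theta,\qquad W(v(y))=w(y),\qquad V=v(U_1).$$

Then $WG$ is the density of $v(Y_1)$. We regard $F,G,W$ as $2\pi$-periodic, with $F=G=0$ on $(\pi,2\pi)$. Write $\|\cdot\|$ for the $\mathbb L^2[0,2\pi]$ norm, and also for Euclidean and operator norms. For $k\in\mathbb Z$, set

$$c_k(h)=\int_0^{2\pi}h(v)e^{-\mathrm ikv}\,dv,\qquad \varphi(k)=\mathbb E\,U_1^{\mathrm i\kappa k},\qquad \|h\|_\varphi^2=\sum_k|\varphi(k)c_k(h)|^2 .$$

We call $\varphi(k)$ the Mellin coefficients of the noise. Their decreasing rearrangement is

$$\varphi^*(N)=\inf_{\#E<N}\ \sup_{k\ge1,\ k\notin E}|\varphi(k)|.$$

We use the following standard facts [15,16]. The change of variable preserves $\mathbb L^2$ and Besov norms up to constants. Since $p\ge2$, the coefficients $x_u=c_u(G)$ therefore satisfy

$$\sum_u|x_u|^2\le C,\qquad \sum_{|u|\ge T}|x_u|^2\le CT^{-2s}\quad(T\ge1). \tag{3}$$

Let $\|\cdot\|_*$ be the periodic $B^s_{\infty,1}$ norm. Up to constants, it dominates the supremum norm and the $B^s_{p,r}$ norm. For $T\ge1$ and an integer $m>s$,

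$$\|gh\|_*\le C\big(\|g\|_\infty\|h\|_*+\|g\|_*\|h\|_\infty\big),\qquad \|h\|_*\le CT^s\big(\|h\|_\infty+T^{-m}\|h^{(m)}\|_\infty\big). \tag{4}$$

Finally, $\mathcal C^\sigma=B^\sigma_{\infty,\infty}$ is the Hölder–Zygmund class. We write $w\in\mathcal C^\sigma$ if $W$ has a positive periodic extension in $\mathcal C^\sigma$. In that case $1/W\in\mathcal C^\sigma$. For noninteger $\sigma$ this is the usual Hölder condition on $w$.

## 3. Estimators and Results

The estimators use the empirical moments $\hat z_k=n^{-1}\sum_{i\le n}Z_i^{\mathrm i\kappa k}$. Independence of $U_i$ and $Y_i$, and the covariance inequality for bounded mixing variables [17], give

$$\mathbb E\hat z_k=\varphi(k)c_k(WG),\qquad \mathbb E|\hat z_k-\mathbb E\hat z_k|^2\le C/n \tag{5}$$

uniformly in $k$. From an estimator $\tilde G$ of $G$ we form

$$\hat F=\frac{\operatorname{Re}\tilde G}{\max\{\int_0^\pi\operatorname{Re}\tilde G,\ 1/\sup W\}} \tag{6}$$

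and return to the variable $y$. Since $\int G=1/\theta\ge1/\sup W$ and $\|G\|\le C$, we have $\|\hat F-F\|\le C\|\tilde G-G\|$. So it suffices to estimate $G$.

We use two weights. Each is drawn once at random, and is then fixed and known. In both, $\eta>0$ is any number small enough that $1/2\le W\le3/2$, so the weight can be arbitrarily close to $1$.

**The spread weight.** Let $\ell(m)=\log(e+m)$ and $b_m=m^{-1/2}\ell(m)^{-2}$. With independent uniform signs $\varepsilon_m$, put

$$W(v)=1+2\eta\sum_{m\ge1}\varepsilon_mb_m\cos mv. \tag{7}$$

Because $\sum b_m^2\ell(m)^2<\infty$, the series almost surely converges uniformly, by the Paley–Zygmund theorem [18]. Set $b_0=0$, $b_{-m}=b_m$ and $\varepsilon_{-m}=\varepsilon_m$.

Let $\beta(N)$ be the $N$-th largest of the numbers $b_k|\varphi(k)|$, $k\ge1$, and suppose that it is positive. Among $N$ indices carrying the largest values, let $E_N$ be those with $k\ge N/2$. Thus $N/2\le\#E_N\le N$. Define

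$$A_{k,u}=\varepsilon_{k-u}b_{k-u}/b_k\quad(k\in E_N,\ u\in\mathbb Z),\qquad T=\lfloor N/\ell(N)^3\rfloor .$$

Let $A_0$ be the submatrix with columns $|u|\le T$. For $j\ge1$, let $A_j$ be the one with columns $2^{j-1}T<|u|\le2^jT$. The estimator $\tilde G$ is the trigonometric polynomial of degree at most $T$ with coefficient vector

$$\tilde x=(A_0^\top A_0)^{-1}A_0^\top y,\qquad y_k=\frac{\hat z_k}{\eta b_k\varphi(k)}\quad(k\in E_N). \tag{8}$$

**The lacunary weight.** Fix $\nu\ge1$, $0<d<1$ and $0<\sigma<s$. Suppose that, for some $c_1>0$, the set $B=\{k:|\varphi(k)|<c_1(1+|k|)^{-\nu}\}$ satisfies

$$\#(B\cap[-T,T])\le CT^d\qquad(T\ge1). \tag{9}$$

No lower bound is assumed for $|\varphi|$ on $B$. Draw $\lambda_j$ independently and uniformly from the integers in $[4^j,2\cdot4^j)$, and put

$$W(v)=1+2\eta\sum_{j\ge1}\lambda_j^{-\sigma}\cos\lambda_jv. \tag{10}$$

This lacunary series belongs to $\mathcal C^\sigma$.

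Given an integer $T$, let $\lambda=T^{s/(s-\sigma)}$. For $|u|\le T$, let $i(u)$ be the least $i$ such that $4^i\ge\lambda$ and $\lambda_i+u\notin B$. Now $\tilde G$ is the trigonometric polynomial of degree at most $T$ that satisfies, for $|u|\le T$,

$$c_u(\tilde G)=\frac{\lambda_{i(u)}^{\sigma}\,\hat z_{\lambda_{i(u)}+u}}{\eta\,\varphi(\lambda_{i(u)}+u)}\quad(u\in B),\qquad c_u(W\tilde G)=\frac{\hat z_u}{\varphi(u)}\quad(u\notin B). \tag{11}$$

**A noise with gaps.** Fix a Gevrey cut-off $\chi$ with $0\le\chi\le1$, supported in $[1,2]$, equal to $1$ on $[5/4,7/4]$, and such that $|c_k(\chi)|\le Ce^{-c\sqrt{|k|}}$. Put

$$\Gamma=\bigcup_{j\ge1}\{k\in\mathbb Z:|k-4^j|\le4^{jd}\},\qquad S(v)=\sum_{k\ge1,\ k\notin\Gamma}k^{-\nu}\sin kv .$$

The function $S$ is bounded, because the full sine series is bounded for $\nu\ge1$ and $\sum_{k\in\Gamma}1/k<\infty$. Let $U_1=e^{-V/\kappa}$, where $V$ has density proportional to

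$$\chi(v)\Big(1+\frac{S(v-3/2)}{2\|S\|_\infty}\Big). \tag{12}$$

This noise satisfies (S) and has a bounded density.

All our lower bounds rest on the next lemma.

**Lemma 3.1** *Assume* (S) *and fix a weight. There is $c_0>0$ with the following property. Let $h_1,\dots,h_M$, $M\ge2$, be real functions supported in $I=[1/2,5/2]$, with*

$$\|h_i\|_*\le c_0,\qquad n\|Wh_i\|_\varphi^2\le c_0\log M,\qquad \|h_i-h_j\|\ge\Delta\quad(i\ne j).$$

*Then $R_n(w)\ge c\Delta^2$.*

**Proposition 3.1** *Fix a noise law. Almost surely, for all large $N$,*

- $\|A_0x\|^2\ge cN\|x\|^2$ *for every $x$;*
- $\|A_j\|^2\le C2^jN\ell(2^jN)^5$ *for every $j\ge1$.*

**Proposition 3.2** *The noise* (12) *satisfies* (9) *and $|\varphi(k)|\le C(1+|k|)^{-\nu}$. Moreover, if $T$ is a power of $4$,*

$$|\varphi(k)|\le Ce^{-cT^{d/2}}\quad\text{whenever }\big||k|-T\big|\le T^d/2. \tag{13}$$

**Theorem 3.1 (Lower bound for every weight)** *Under* (S), *every weight satisfies, for all $n,N\ge1$,*

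$$R_n(w)\ge c\min\Big\{N^{-2s},\ \frac{N}{n\,\varphi^*(N)^2}\Big\}.$$

**Theorem 3.2 (Upper bound for the spread weight)** *Let $s>1/2$ and fix any noise law. For almost every weight* (7), *and all $n,N\ge1$ with $\beta(N)>0$,*

$$R_n(w)\le C\Big(N^{-2s}\ell(N)^{6s+5}+\frac1{n\,\beta(N)^2}\Big).$$

**Corollary 3.1** *Let $s>1/2$. Assume* (S) *and $|\varphi(k)|\le Ck^{-\nu}$ for $k\ge1$, with some $\nu>0$.*

1. *Some weight gives a polynomial rate, that is, $R_n(w)=O(n^{-\rho})$ for some $\rho>0$, if and only if $\varphi^*(N)\ge cN^{-\alpha}$ for some $\alpha$. In that case almost every weight* (7) *does so.*
2. *Suppose that $|\varphi(k)|\ge ck^{-\nu}$ on a set of positive integers of positive lower density. Then every weight has $R_n(w)\ge cn^{-2s/(2s+2\nu+1)}$, and almost every weight* (7) *attains this rate up to a factor $(\log n)^{6s+5}$.*
3. *Suppose that $-\log\varphi^*(N)\asymp N^\rho$ for some $\rho>0$. Then every weight has $R_n(w)\ge c(\log n)^{-2s/\rho}$, and almost every weight* (7) *attains this rate up to a factor $(\log\log n)^{6s+5}$.*

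For weights of prescribed smoothness we obtain exact rates. Put

$$\mu=\frac{s(\sigma+\nu)}{s-\sigma},\qquad r_n=n^{-2s/(2s+\max\{2\nu+1,\ 2\mu+d\})}.$$

**Theorem 3.3 (Upper bound for the lacunary weight)** *Let $0<\sigma<s$, $\nu\ge1$ and $0<d<1$. For each noise satisfying* (9) *and almost every weight* (10), *we have $R_n(w)\le Cr_n$.*

**Theorem 3.4 (Matching lower bound)** *Let $\nu\ge1$ and $0<d<1$, and take the noise* (12).

1. *If $0<\sigma<s$, every weight $w\in\mathcal C^\sigma$ has $R_n(w)\ge cr_n$. Hence $R_n(w)\asymp r_n$ for almost every weight* (10).
2. *If $\sigma>s$, every weight $w\in\mathcal C^\sigma$, and in particular $w=1$, has $R_n(w)\ge c(\log n)^{-4s/d}$.*

To compare with [1], take $\nu=1$, the order of decay for uniform noise. For the noise (12), the best rate over $\mathcal C^\sigma$ weights, $\sigma<s$, is exactly

$$n^{-2s/(2s+3+q^*)},\qquad q^*=\Big(\frac{2\sigma(s+1)}{s-\sigma}-1+d\Big)_+ .$$

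Thus the rate of [1] is attainable with $q=0$ if and only if $\sigma\le s(1-d)/(2s+3-d)$. When $s>1$, even a continuously differentiable weight gives a polynomial rate, by taking $1<\sigma<s$. However, no Lipschitz weight allows any $q\in(0,1)$: apply Theorem 3.4 with $\sigma=1$ if $s>1$, and with $\sigma$ close to $s$ otherwise. So the rate of [1] does not extend to all bounded noise densities, whatever the estimator.

The gain also occurs for a classical law.

**Example 1.** Let $V$ have the middle-thirds Cantor distribution on $[0,\pi]$, and let $s>1/2$. Then $R_n(1)\ge e^{-C\sqrt{\log n}}$, whereas almost every weight (7) gives a polynomial rate.

The exceptional null sets of weights may depend on the noise. Theorems 3.1 and 3.2 do not identify the best polynomial exponent for every noise.

## 4. Statistical Evidence

Consider two simple hypotheses $f_X=f_1$ and $f_X=f_2$, with independent observations whose joint densities are $P_1$ and $P_2$. The expected true evidence used in [1] is the difference between the means of $P_1/(P_1+P_2)$ under the two hypotheses:

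$$\boldsymbol{abc}=\int(P_1-P_2)\frac{P_1}{P_1+P_2}=\frac12\int\frac{(P_1-P_2)^2}{P_1+P_2}.$$

A uniformly small change of weight can move it from nearly $0$ to nearly $1$.

**Proposition 4.1** *Take the noise* (12) *and $0<\sigma<s$.*

- *If $w=1$, then for each large $n$ there are $f_1,f_2\in\mathcal F$ with $\int(f_1-f_2)^2\ge c(\log n)^{-4s/d}$ and $\boldsymbol{abc}\le C/n$.*
- *For almost every weight* (10), *all distinct $f_1,f_2\in\mathcal F$ satisfy $\boldsymbol{abc}\ge1-Cr_n/\int(f_1-f_2)^2$.*

## 5. Proofs

Throughout, $\psi$ is a fixed smooth real function supported in $[0,1]$, with $\int\psi^2=1$.

**Proof of Lemma 3.1.** Fix a smooth density $F_0$ that is supported in $[0,\pi]$ and positive on $(0,\pi)$. We require $H$ to be at least twice the Besov norm of the corresponding density on $[a,1]$. Put

$$t_i=1+\int h_i,\qquad F_i=(F_0+h_i)/t_i .$$

For small $c_0$, we have $|t_i-1|\le1/10$ and each $F_i$ corresponds to a member of $\mathcal F$.

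Outside $I$ we have $F_i-F_j=(1/t_i-1/t_j)F_0$, so $|1/t_i-1/t_j|\le C\|F_i-F_j\|$. The identity

$$(h_i-h_j)/t_i=F_i-F_j-(1/t_i-1/t_j)(F_0+h_j)$$

then gives $\|F_i-F_j\|\ge c\Delta$.

Take independent observations. Let $p_i$ be the density of $v(Z_1)\in[0,2\pi]$ under $F_i$, and let $P_V$ be the law of $V$. Put $K_i=(Wh_i)*P_V$ and $\theta_i=\int W(F_0+h_i)\ge c$. Then

$$p_i-p_0=\theta_i^{-1}\Big(K_i-p_0\int K_i\Big).$$

The function $K_i$ vanishes outside the compact set $I+\operatorname{supp}P_V$. On this set $F_0*P_V$ is continuous and positive, so $p_0\ge c$ there. By Parseval's identity,

$$\mathrm{KL}(p_i,p_0)\le\int\frac{(p_i-p_0)^2}{p_0}\le\theta_i^{-2}\int\frac{K_i^2}{p_0}\le C\|Wh_i\|_\varphi^2. \tag{14}$$

The divergences for $n$ observations are therefore at most $Cc_0\log M$. For small $c_0$, every test between the $M$ hypotheses has maximal error probability bounded away from zero. This follows from Fano's inequality if $M\ge3$, and from Pinsker's inequality if $M=2$ [19, Chapter 2]. The usual reduction from estimation to testing proves the lemma. ∎

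**Proof of Proposition 3.1.** We use two inequalities from Tropp [20, Theorems 1.5 and 1.1].

- For fixed real $d_1\times d_2$ matrices $D_m$ and independent uniform signs $\varepsilon_m$,
$$\mathbb P\Big(\Big\|\sum\varepsilon_mD_m\Big\|\ge t\Big)\le(d_1+d_2)e^{-t^2/(2\varsigma^2)},$$
where $\varsigma^2=\max\{\|\sum D_mD_m^\top\|,\|\sum D_m^\top D_m\|\}$.
- Let $X_l$ be independent positive semidefinite matrices of size $d_1$, with $\|X_l\|\le R$. Let $\Lambda$ be the least eigenvalue of $\sum\mathbb EX_l$. Then the least eigenvalue of $\sum X_l$ is below $\Lambda/2$ with probability at most $d_1e^{-\Lambda/(8R)}$.

Any finite submatrix $A'$ of $A$ has the form $\sum_{m\ge1}\varepsilon_m(J_m+J_{-m})$, where $J_m$ is deterministic and supported on the diagonal $k-u=m$. The matrices $J_mJ_m^\top$ and $J_m^\top J_m$ are diagonal. Also

$$(J_m+J_{-m})(J_m+J_{-m})^\top\preceq2J_mJ_m^\top+2J_{-m}J_{-m}^\top,$$

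and likewise for the transposes. The row and column norms of $A'$ are deterministic. If their squares are all at most $\Sigma$, we obtain

$$\mathbb P(\|A'\|\ge t)\le(d_1+d_2)e^{-t^2/(4\Sigma)}. \tag{15}$$

We also note that $b_{k-u}\asymp b_k$ when $|u|\le k/2$.

1\. *The matrices $A_j$, $j\ge1$.* Put $Q=2^jT$. Entries in rows $k\ge2Q$ are bounded by $C$. For rows $k<2Q$ we use $b_k^{-2}\le CQ\ell(Q)^4$ and $\sum_mb_m^2<\infty$. All squared row and column norms are thus at most

$$C\big(N+Q\ell(Q)^4\big)\le C2^jN\ell(2^jN)^4 .$$

By (15), the claimed bound with a large constant fails with probability at most $(2^jN)^{-2}$. This is summable over $j$ and $N$.

2\. *The matrix $A_0$.* Let $N$ be so large that $1\le T\le N/4$. Divide the rows into the blocks $E_N\cap[lT,(l+1)T)$. Keep the nonempty blocks in one residue class of $l$ modulo $3$, chosen to contain at least $N/6$ rows.

Let $X_l$ be the Gram matrix of the columns of $A_0$ restricted to block $l$. It involves only signs $\varepsilon_m$ with $m>0$ and $(l-1)T\le m<(l+2)T$. Hence the retained $X_l$ are independent. Each $\mathbb EX_l$ is diagonal, and $\sum\mathbb EX_l\succeq cN\,\mathrm{Id}$.

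By (15) with $\Sigma=CT$, we can choose $R=CT\ell(N)$ so that $\mathbb P(\|X_l\|>R)\le N^{-4}$. There are at most $N$ blocks, and always $\|X_l\|\le CN^2$. Replacing $X_l$ by $X_l'=X_l\mathbf 1\{\|X_l\|\le R\}$ therefore changes the sum of the means by $O(1/N)$ in norm.

The second inequality of Tropp now gives

$$A_0^\top A_0\succeq\sum X_l'\succeq cN\,\mathrm{Id}$$

except with probability at most $CNe^{-c\ell(N)^2}$. This is summable, and the Borel–Cantelli lemma completes the proof. ∎

**Proof of Proposition 3.2.** Write $\chi(v+3/2)=\sum\chi_le^{\mathrm ilv}$ and $S(v)=\sum S_me^{\mathrm imv}$. Then $\sum\chi_l=1$ and $|\chi_l|\le Ce^{-c\sqrt{|l|}}$. For $m\ge1$ we have $S_m=-S_{-m}=(2\mathrm i)^{-1}m^{-\nu}\mathbf 1\{m\notin\Gamma\}$, and $S_0=0$. Up to a fixed positive factor, $|\varphi(k)|$ equals

$$\Big|\chi_k+\frac1{2\|S\|_\infty}\sum_l\chi_lS_{k-l}\Big|.$$

By symmetry it suffices to take $k>0$. Splitting the sum at $|l|=k/2$ gives $|\varphi(k)|\le Ck^{-\nu}$.

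If $T=4^j$ and $|k-T|\le T^d/2$, all terms with $|l|\le T^d/2$ vanish. This proves (13).

If $k$ is large and its distance from $\Gamma$ exceeds $k^d$, then

$$\sum_l\chi_lS_{k-l}=\frac1{2\mathrm i}\sum_{|l|\le k^d}\chi_l(k-l)^{-\nu}+O\big(e^{-ck^{d/2}}\big)=\frac{k^{-\nu}}{2\mathrm i}\big(1+O(1/k)\big),$$

so $|\varphi(k)|\ge ck^{-\nu}$. Every other large $k$ lies within $C4^{jd}$ of some $4^j\asymp k$. At most $CT^d$ such integers are below $T$, which proves (9). ∎

**Proof of Theorem 3.1.** Under (S) we have $\varphi^*(N)>0$. Otherwise $P_V$ would have a trigonometric polynomial as its density while vanishing on an arc. Choose a set $E$ of fewer than $N$ positive integers such that $|\varphi(k)|\le2\varphi^*(N)$ for all other $k\ge1$.

For $\tau\in[-1/2,1/2]^{3N}$, put

$$h_\tau(v)=\delta\sum_{l=1}^{3N}\tau_l\,\psi\big(3N(v-1)-l+1\big).$$

These functions are supported in $[1,2]$, and $\|h_\tau\|_*\le C\delta N^s$ by (4).

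The equations $c_k(Wh_\tau)=0$, $k\in E\cup\{0\}$, impose fewer than $2N$ real linear conditions. So they hold on a subspace $\mathcal L\subset\mathbb R^{3N}$ of dimension $N$. Since $Wh_\tau$ is real, they also hold for $-k\in E$. For $\tau$ in the intersection of $\mathcal L$ with the cube,

$$\|Wh_\tau\|_\varphi^2\le C\delta^2\varphi^*(N)^2 .$$

Vaaler's theorem [21] states that every central section of the cube $[-1/2,1/2]^{3N}$ has volume at least $1$ in its own dimension. A ball of radius $\sqrt N/10$ in $\mathcal L$ has volume at most $(\sqrt{2\pi e}/10)^N\le2^{-N}$. Hence a maximal $\sqrt N/10$-separated subset of the section has $M\ge2^N$ points. For two of them,

$$\|h_\tau-h_{\tau'}\|^2=\frac{\delta^2\|\tau-\tau'\|^2}{3N}\ge\frac{\delta^2}{300}.$$

Apply Lemma 3.1 with $\delta^2=c\min\{N^{-2s},N/(n\varphi^*(N)^2)\}$. ∎

**Proof of Theorem 3.2.** Work on the event of Proposition 3.1. Finitely many small $N$ can be absorbed into $C$, since $R_n(w)$ is bounded. By (5) and (7),

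$$\mathbb Ey_k=\frac{x_k}{\eta b_k}+\sum_uA_{k,u}x_u .$$

Let $x^{(j)}$ be the part of $(x_u)$ indexed by the columns of $A_j$. Proposition 3.1 gives

$$\|\tilde x-x^{(0)}\|^2\le\frac CN\|y-A_0x^{(0)}\|^2. \tag{16}$$

The vector on the right is a sum of three terms. The random term satisfies, by (5),

$$\mathbb E\|y-\mathbb Ey\|^2\le\frac{CN}{n\beta(N)^2}.$$

For the term $x_k/(\eta b_k)$, apply (3) on dyadic blocks. Since $s>1/2$,

$$\sum_{k\ge N/2}k\,\ell(k)^4|x_k|^2\le CN^{1-2s}\ell(N)^4 .$$

For the remaining columns, (3) and Proposition 3.1 give

$$\sum_{j\ge1}\|A_jx^{(j)}\|\le C\sum_{j\ge1}(2^jN)^{1/2}\ell(2^jN)^{5/2}(2^jT)^{-s}\le CN^{1/2}\ell(N)^{5/2}T^{-s},$$

again because $s>1/2$. Insert these bounds into (16) and add the truncation error from (3):

$$\mathbb E\|\tilde G-G\|^2\le C\Big(T^{-2s}\ell(N)^5+\frac1{n\beta(N)^2}\Big).$$

The theorem follows from $T\asymp N/\ell(N)^3$ and (6). ∎

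**Proof of Corollary 3.1.** We have $b_k\ge c/k\ge c|\varphi(k)|^{1/\nu}$. Hence

$$\beta(N)\ge c\,\varphi^*(N)^{1+1/\nu}. \tag{17}$$

1\. For sufficiency, use (17) in Theorem 3.2 with $N$ a small power of $n$. Conversely, suppose that $R_n(w)\le Cn^{-\rho}$. Given $N$, take $n=\lceil C'N^{2s/\rho}\rceil$ with $C'$ large. The minimum in Theorem 3.1 must then be its second term. So $N/(n\varphi^*(N)^2)\le1$, and $\varphi^*(N)^2\ge1/n\ge cN^{-2s/\rho}$.

2\. Here $\varphi^*(N)\le CN^{-\nu}$. For large $N$, the given set has at least $N$ elements below $CN$, so $\beta(N)\ge cN^{-\nu-1/2}\ell(N)^{-2}$. Take $N\asymp n^{1/(2s+2\nu+1)}$ in Theorems 3.1 and 3.2.

3\. Take $N$ to be a large multiple of $(\log n)^{1/\rho}$ in Theorem 3.1. Take a small multiple in Theorem 3.2, and use (17). ∎

**Proof of Theorem 3.3.**

1\. *Each low frequency has a usable copy.* Fix an integer $L>1/(1-d)$. If $|u|\le4^j$ and $i\ge j$, then (9) gives $\mathbb P(\lambda_i+u\in B)\le C4^{-j(1-d)}$. By independence,

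$$\mathbb P\big(\exists\,|u|\le4^j:\ \lambda_i+u\in B\ \text{ for all } j\le i<j+L\big)\le C4^{j(1-L(1-d))}.$$

This is summable in $j$. Almost surely, therefore, for all large $T$ and all $|u|\le T$, the index $i(u)$ takes one of $L$ consecutive values, and $\lambda\le\lambda_{i(u)}\le C\lambda$. Since $\sigma>0$, we may also assume $T\le\lambda/4$.

2\. *The frequencies in $B$.* For these indices $i$, write $c_{\lambda_i+u}(WG)=\eta\lambda_i^{-\sigma}x_u+\rho_{i,u}$, where

$$\rho_{i,u}=x_{\lambda_i+u}+\eta\sum_l\lambda_l^{-\sigma}x_{\lambda_i+\lambda_l+u}+\eta\sum_{l\ne i}\lambda_l^{-\sigma}x_{\lambda_i-\lambda_l+u}.$$

Since $\lambda_{l+1}\ge2\lambda_l$, every index on the right has modulus at least $\lambda_i/2-T\ge\lambda/4$. Minkowski's inequality, (3) and $\sum\lambda_l^{-\sigma}<\infty$ give $\sum_{|u|\le T}|\rho_{i,u}|^2\le C\lambda^{-2s}$. Sum over the $L$ values of $i$, and use (5) and (9):

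$$\mathbb E\sum_{u\in B,\ |u|\le T}|c_u(\tilde G)-x_u|^2\le C\Big(\lambda^{2\sigma-2s}+\frac{T^d\lambda^{2\sigma+2\nu}}n\Big)=C\Big(T^{-2s}+\frac{T^{2\mu+d}}n\Big). \tag{18}$$

3\. *The other frequencies.* Let $\Pi$ be the orthogonal projection onto the frequencies in $[-T,T]\setminus B$. Since $W\ge1/2$, the operator $\Pi W\Pi$ is invertible on the range of $\Pi$, and its inverse has norm at most $2$. So (11) has a unique solution.

Put $D=\tilde G-G$. From $\Pi W\Pi D=\Pi WD-\Pi W(1-\Pi)D$ we get

$$\|D\|\le C\big(\|\Pi WD\|+\|(1-\Pi)D\|\big).$$

By (5) and (11), $\mathbb E\|\Pi WD\|^2\le CT^{2\nu+1}/n$. The second term is controlled by (18) and (3). Thus

$$\mathbb E\|D\|^2\le C\Big(T^{-2s}+\frac{T^{2\nu+1}+T^{2\mu+d}}n\Big).$$

Choose $T\asymp r_n^{-1/(2s)}$ and apply (6). ∎

**Proof of Theorem 3.4.**

1\. *Many functions hidden in one gap.* Let $T$ be a large power of $4$. Put $K=\lfloor T^d/4\rfloor$ and $D=\lfloor c_2K\rfloor$, with $c_2>0$ small. The Varshamov–Gilbert bound [19, Lemma 2.9] provides $M\ge2^{D/8}$ vectors $\tau\in\{0,1\}^D$ with mutual Hamming distances at least $D/8$. Set

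$$\xi_\tau(v)=\sum_{l=1}^D\tau_l\,\psi\big(2D(v-5/4)-l+1\big).$$

These functions are supported in $[5/4,7/4]$. They satisfy $\|\xi_\tau\|_\infty\le C$, $\|\xi_\tau'\|\le CD$ and $\|\xi_\tau-\xi_{\tau'}\|\ge1/4$.

Let $Q_\tau$ be the Fejér mean of degree $K$ of $\xi_\tau$. Then $\|Q_\tau\|_\infty\le C$, and $\|Q_\tau-\xi_\tau\|\le\|\xi_\tau'\|/K\le1/24$ if $c_2$ is small. Define

$$g_\tau(v)=\chi(v)Q_\tau(v)\cos Tv .$$

Integration by parts gives

$$\|(\xi_\tau-\xi_{\tau'})\cos(T\,\cdot)\|^2\ge\frac1{32}-\frac{CD}T\ge\frac1{36}.$$

Since $\chi=1$ on $[5/4,7/4]$, we obtain the first bound below. The other two follow from Bernstein's inequality and (4):

$$\|g_\tau-g_{\tau'}\|\ge\frac1{12},\qquad\|g_\tau\|_\infty\le C,\qquad\|g_\tau\|_*\le CT^s. \tag{19}$$

The frequencies of $Q_\tau\cos(T\,\cdot)$ are within $T^d/4$ of $\pm T$. By the decay of $c_k(\chi)$, the sum of $|c_k(g_\tau)|^2$ over $||k|-T|>T^d/2$ is at most $Ce^{-cT^{d/2}}$. On the other frequencies we use (13). Hence

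$$\|g_\tau\|_\varphi\le Ce^{-cT^{d/2}}. \tag{20}$$

2\. *Weights with $\sigma>s$.* Here $\|1/W\|_*<\infty$. Put $h_\tau=cT^{-s}g_\tau/W$ with $c$ small. By (20), we can choose $T\asymp(\log n)^{2/d}$ so that

$$\|Wh_\tau\|_\varphi^2\le n^{-3}. \tag{21}$$

By (4) and (19), Lemma 3.1 applies with $\Delta\asymp T^{-s}$. This proves the second assertion.

3\. *Weights with $\sigma<s$.* Now $g_\tau/W$ may be too rough, so we replace it by a smooth approximate solution $e$ of $We=g_\tau$.

Fix an integer $m>\max\{s,\nu\}$ with $m\sigma\ge\sigma+\nu$. Let $\zeta$ be a smooth real kernel supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,m$. Put $\lambda=T^{s/(s-\sigma)}$ and $\zeta_\lambda(v)=\lambda\zeta(\lambda v)$.

The Fourier multiplier of $h\mapsto h-\zeta_\lambda*h$ is bounded by $C\min\{1,|k/\lambda|^m\}\le C|k/\lambda|^\nu$. By Proposition 3.2,

$$\|h-\zeta_\lambda*h\|_\varphi\le C\lambda^{-\nu}\|h\|. \tag{22}$$

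Let $\omega=\zeta_\lambda*(1/W)$ and $\Omega=W\omega-1$. Since $1/W\in\mathcal C^\sigma$, the standard smoothing estimates give

$$\|\omega\|_\infty\le C,\qquad\|\Omega\|_\infty\le C\lambda^{-\sigma},\qquad\|\omega\|_*\le C\lambda^{s-\sigma}=CT^s. \tag{23}$$

For each $\tau$, define

$$g^{[0]}=g_\tau,\qquad g^{[l+1]}=-\zeta_\lambda*(\Omega g^{[l]}),\qquad e_\tau=\omega\sum_{l=0}^{m-1}g^{[l]} .$$

Each step enlarges the support by at most $1/\lambda$ on either side, so $e_\tau$ is supported in $I$ for large $T$.

By induction, $\|g^{[l]}\|_\infty\le C\lambda^{-l\sigma}$ for $l\le m$. For $l\ge1$, the second inequality in (4) then gives $\|g^{[l]}\|_*\le C\lambda^{s-l\sigma}\le CT^s$. Also $e_\tau=g_\tau/W+O(\lambda^{-\sigma})$ uniformly. With (4), (19) and (23), this yields

$$\|e_\tau\|_*\le CT^s,\qquad\|e_\tau-e_{\tau'}\|\ge c. \tag{24}$$

Since $W\omega=1+\Omega$, the sum telescopes:

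$$We_\tau=g_\tau-g^{[m]}+\sum_{l=0}^{m-1}\Big(\Omega g^{[l]}-\zeta_\lambda*(\Omega g^{[l]})\Big).$$

From (20), (22) and $\lambda^{\sigma+\nu}=T^\mu$, we obtain

$$\|We_\tau\|_\varphi\le C\big(e^{-cT^{d/2}}+\lambda^{-m\sigma}+\lambda^{-\sigma-\nu}\big)\le CT^{-\mu}. \tag{25}$$

Let $T$ be the least power of $4$ with $T^{2s+2\mu+d}\ge n$, and put $h_\tau=c_3T^{-s}e_\tau$. By (25),

$$n\|Wh_\tau\|_\varphi^2\le Cc_3^2T^d\le Cc_3^2\log M .$$

For small $c_3$, Lemma 3.1 and (24) give $R_n(w)\ge cn^{-2s/(2s+2\mu+d)}$.

Finally, $\varphi^*(N)\le CN^{-\nu}$, so Theorem 3.1 gives $R_n(w)\ge cn^{-2s/(2s+2\nu+1)}$. The larger of these two bounds has order $r_n$. ∎

**Proof of the claims in Example 1.** Here $V=2\pi\sum_{j\ge1}\tau_j3^{-j}$ with independent fair bits $\tau_j$, so

$$|\varphi(k)|=\prod_{j\ge1}|\cos(\pi k/3^j)|.$$

Let $T=(3^m+1)/2$ and $|k-T|\le3^{m/2}$. For $j\le m$, the $j$-th factor equals $|\sin(\pi(k-3^m/2)/3^j)|$. For $3m/4\le j\le m$ this is at most $2\pi3^{-m/4}$. Hence $|\varphi(k)|\le e^{-cm^2}$ for large $m$, and the decay of $c_k(\chi)$ gives $\|\chi\cos(T\,\cdot)\|_\varphi\le Ce^{-cm^2}$.

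Apply Lemma 3.1 to the two functions $\pm cT^{-s}\chi\cos(T\,\cdot)$, with $m$ a large multiple of $\sqrt{\log n}$. This gives the lower bound.

For the upper bound, let $K=3^m$ and let $V'$ be an independent copy of $V$. Then $\mathbb P(|V-V'|\le\pi/K)\ge2^{-m}$. The Fejér kernel $\Phi$ of degree $K-1$ is nonnegative, and is at least $4K/\pi^2$ on $[-\pi/K,\pi/K]$. Thus

$$\sum_{|k|<K}|\varphi(k)|^2\ge\mathbb E\,\Phi(V-V')\ge c(3/2)^m .$$

Terms smaller than $1/K$ contribute at most $2$, and no term exceeds $1$. So for large $m$, at least $c(3/2)^m$ positive integers $k<K$ satisfy $|\varphi(k)|^2\ge1/K$. Therefore $\beta(N)$ is bounded below by a power of $N$, and Theorem 3.2 gives a polynomial rate. ∎

**Proof of Proposition 4.1.** Let $\mathrm{TV}=\frac12\int|P_1-P_2|$. The Cauchy–Schwarz inequality and $|P_1-P_2|\le P_1+P_2$ give

$$\mathrm{TV}^2\le\boldsymbol{abc}\le\mathrm{TV}.$$

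For the first assertion, take two of the densities from step 2 of the proof of Theorem 3.4. They have the stated separation. By (14), (21) and Pinsker's inequality, $\mathrm{TV}\le C/n$.

For the second, choose the hypothesis closer to the estimator of Theorem 3.3. By Markov's inequality, each error probability is at most $Cr_n/\int(f_1-f_2)^2$. Hence $\mathrm{TV}\ge1-Cr_n/\int(f_1-f_2)^2$, and the assertion follows from $\mathrm{TV}^2\ge2\,\mathrm{TV}-1$. ∎

## REFERENCES

[1] M. Abbaszadeh and M. Emadi, "Wavelet Density Estimation and Statistical Evidences Role for a GARCH Model in the Weighted Distribution," *Applied Mathematics*, Vol. 4, 2013, pp. 410-416.

[2] M. Abbaszadeh, C. Chesneau and H. Doosti, "Nonparametric Estimation of Density under Bias and Multiplicative Censoring via Wavelet Methods," *Statistics and Probability Letters*, Vol. 82, 2012, pp. 932-941.

[3] S. Efromovich, "Density Estimation for Biased Data," *Annals of Statistics*, Vol. 32, 2004, pp. 1137-1161.

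[4] J. Fan, "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *Annals of Statistics*, Vol. 19, 1991, pp. 1257-1272.

[5] D. Belomestny and A. Goldenshluger, "Nonparametric Density Estimation from Observations with Multiplicative Measurement Errors," arXiv:1709.00629.

[6] S. Brenner Miguel, F. Comte and J. Johannes, "Spectral Cut-Off Regularisation for Density Estimation under Multiplicative Measurement Errors," arXiv:2009.10547.

[7] P. Hall and A. Meister, "A Ridge-Parameter Approach to Deconvolution," *Annals of Statistics*, Vol. 35, 2007, pp. 1535-1558.

[8] A. Delaigle and A. Meister, "Nonparametric Function Estimation under Fourier-Oscillating Noise," *Statistica Sinica*, Vol. 21, 2011, pp. 1065-1092.

[9] D. Belomestny and A. Goldenshluger, "Density Deconvolution under General Assumptions on the Distribution of Measurement Errors," arXiv:1907.11024.

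[10] A. Meister, "Deconvolving Compactly Supported Densities," *Mathematical Methods of Statistics*, Vol. 16, 2007, pp. 63-76.

[11] M. G. L. Gustafsson, "Surpassing the Lateral Resolution Limit by a Factor of Two Using Structured Illumination Microscopy," *Journal of Microscopy*, Vol. 198, 2000, pp. 82-87.

[12] G. Puy, P. Vandergheynst, R. Gribonval and Y. Wiaux, "Universal and Efficient Compressed Sensing by Spread Spectrum and Application to Realistic Fourier Imaging Techniques," *EURASIP Journal on Advances in Signal Processing*, 2012, Article 6.

[13] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of Chaos Processes and the Restricted Isometry Property," *Communications on Pure and Applied Mathematics*, Vol. 67, 2014, pp. 1877-1904.

[14] D. Krieg and M. Ullrich, "Function Values Are Enough for $L_2$-Approximation," *Foundations of Computational Mathematics*, Vol. 21, 2021, pp. 1141-1151.

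[15] H. Triebel, "Theory of Function Spaces," Birkhäuser, Basel, 1983.

[16] H. Bahouri, J.-Y. Chemin and R. Danchin, "Fourier Analysis and Nonlinear Partial Differential Equations," Springer, Heidelberg, 2011.

[17] P. Doukhan, "Mixing: Properties and Examples," Springer, New York, 1994.

[18] J.-P. Kahane, "Some Random Series of Functions," 2nd Edition, Cambridge University Press, Cambridge, 1985.

[19] A. B. Tsybakov, "Introduction to Nonparametric Estimation," Springer, New York, 2009.

[20] J. A. Tropp, "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, Vol. 12, 2012, pp. 389-434.

[21] J. D. Vaaler, "A Geometric Inequality with Applications to Linear Forms," *Pacific Journal of Mathematics*, Vol. 83, 1979, pp. 543-553.
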